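# Clairvoyant wage suppression on gig platforms and how long it takes

Claude

*Autonomous unpublished manuscript*

## Abstract

A gig platform must complete $M$ tasks by posting wages to i.i.d. workers with private, bounded costs. We compare it with a clairvoyant platform that sees the costs of $T>M$ workers in advance, assigns them optimally, and pays each exactly her cost. Take any known cost distribution, arbitrarily correlated across tasks, for which this benchmark is positive. We show that task-specific posted wages pay at most $1/(1-\epsilon)$ times the benchmark in expectation, with an expected wait of at most $T(\ln(H_M/\epsilon)+1)$ workers, where $H_M\approx\ln M$ is the harmonic number. For $\epsilon\le1/2$ and large $T$, this wait is worst-case optimal up to an additive $O(T)$. We then examine three restrictions that workers might demand. If all wages must be fixed in advance, the guarantee survives up to a constant factor in the wait. Without personalized pay, the platform can come arbitrarily close to its former cost by waiting longer by a factor independent of $M$. In contrast, in some markets a common wage across tasks raises payments by a factor $M^{\Omega(1/\log\log M)}$ at the same wait.

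## 1 Introduction

Much of the debate about pay on gig platforms concerns information. Platforms collect detailed records of their workers, and critics fear that these records let them pay each person the least she will accept (Dubal, 2023). In the extreme case, the platform knows the costs of a whole pool of workers, picks the cheapest assignment, and leaves nobody any surplus.

Stoica, Mendler-Dünner, and Hardt (2026) identify a second source of power, the ability to wait. When a worker's valuations are independent across $M$ task categories, their quantile pricing rule covers all categories after $O(M)$ arrivals and can pay $o(M)$ in total. Independence is essential to that rule: if each worker has the same uniform valuation for every task, its wait becomes $\Theta(M^2)$. They leave cost optimization for heterogeneous categories open.

We ask how the two sources of power compare in general markets. *How long must a platform that only posts wages wait in order to pay as little as one that knows everything?*

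### 1.1 Our contributions

We allow any joint distribution of valuations on $[0,1]^M$, known to the principal, and a separate wage for each category. The benchmark $\mathrm{OPT}_T$, assumed positive, is the expected cost of the cheapest assignment of the tasks to $T>M$ i.i.d. workers.

- **Waiting replaces clairvoyance.** Posted wages achieve expected cost at most $\mathrm{OPT}_T/(1-\epsilon)$ with expected wait at most $T(\ln(H_M/\epsilon)+1)$ (Theorem 3.2). There is no additive error and no assumption on tails or correlation. For $\epsilon\le1/2$, a wait of $(T-M)(\ln(H_M/\epsilon)-4)$ can be necessary, even with independent, identical categories (Theorem 3.5).
- **Feedback is unnecessary.** A wage schedule fixed before the first arrival achieves the same guarantee up to a constant factor in the wait (Theorem 4.1). It tolerates arbitrary behavior by a collective, once the benchmark and the wait are measured among non-members (Corollary 4.2).
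- **Two kinds of equal pay differ.** Posted wages come within $1/(1-\epsilon)$ of any online personalized-pay strategy, up to an arbitrarily small additive term, by waiting $\ln(1/\epsilon)/(1-\epsilon)$ times longer. This trade-off is exact (Theorem 5.1). A common wage across tasks can cost the platform far more (Proposition 5.2).

### 1.2 Related work

Our question is one of competition complexity in the sense of Bulow and Klemperer (1996). For selecting one item of maximum value, $\Theta(\log\log(1/\epsilon))$ copies of the instance are needed to come within $1-\epsilon$ of the prophet (Brustle et al., 2022, 2024). For matching and XOS welfare, Brustle et al. (2024) prove an $O(\log(1/\epsilon))$ bound. Cost minimization admits no constant ratio without extra arrivals (see Livanos and Mehta, 2022).

The closest result is that of Azar and Biran (2026). For selecting one item of minimum cost by a hard deadline, they show that $\Theta(\log\log(\mu/\epsilon))$ copies are necessary and sufficient. In the i.i.d. case, $\mu$ is the ratio of the mean to the expected minimum. Their algorithm is charged the realized cost. Ours must cover $M$ tasks that compete for the same workers, and it is charged the posted wages, which include the workers' information rents.

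Our main proof uses a recent identity between random assignment and transport with Dirichlet masses, due to Xu (2026, Theorem 2). Dütting, Feldman, and Molina (2026) prove its Poisson counterpart and use it to find the optimal ratio for unweighted online stochastic matching. The identity is not our contribution. Our step is to bound *wages* by the derivative of the transport cost along a random path.

Several other ideas are borrowed. Keeping the open tasks uniformly random comes from Gupta et al. (2019). Monotonicity of clearing wages is a gross substitutes property (Kelso and Crawford, 1982). Section 4 uses the natural LP constraint of Huang and Shu (2021), layered induction as in Azar et al. (1999), and the principle that contraction yields concentration (Joulin and Ollivier, 2010). The log-uniform randomization in Section 5 is familiar from robust pricing (Eren and Maglaras, 2010).

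## 2 Market model

There are $M$ tasks, one per category. Workers have i.i.d. valuation profiles $v\sim\mathcal D$, where $\mathcal D$ is any distribution on $[0,1]^M$. The principal knows $\mathcal D$ but never observes $v$.

> **Algorithm 1: Posted-wage interaction.** Start with the open set $A=[M]$. While $A\ne\emptyset$:
> 1. The principal posts a menu $p\in\mathbb R^A$, which may be random and may depend on the past. A negative wage withholds a task.
> 2. A new worker arrives. If all her margins $p_i-v_i$ are negative, she leaves.
> 3. Otherwise she completes a task $i\in A$ of largest margin and receives $p_i$, and $i$ leaves $A$.

**Wait time and payments.** $\mathrm{WAIT}$ is the total number of arrivals and $\mathrm{COST}$ is the sum of the wages paid.

**The clairvoyant benchmark.** For an integer $T>M$ and independent profiles $v^1,\dots,v^T$, let
$$\mathrm{OPT}_T=\mathbb E\Big[\min_{\sigma:[M]\to[T]\text{ injective}}\ \sum_{i=1}^M v_i^{\sigma(i)}\Big].$$
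We assume $\mathrm{OPT}_T>0$ throughout. We write $H_M=\sum_{k\le M}1/k$, and $|y|=\sum_i y_i$ for a nonnegative vector $y$.

**Ties.** In proving upper bounds we may assume that $v$ is nonnegative, bounded, and has a density. Indeed, the principal can replace each menu $p$ by $p-\xi$, with a fresh $\xi$ uniform on $[0,\tau]^M$. Workers then choose as if they had profile $v+\xi$ and faced $p$, and they are paid no more. The benchmark for $v+\xi$ is larger by at most $\tau M$, and $\tau$ can be arbitrarily small.

### 2.1 Clearing wages

Let $\Delta=\{y\in\mathbb R^M_{\ge0}:|y|\le1\}$. A *rule* is a measurable map $v\mapsto x(v)\in\Delta$, where $x_i(v)$ is the probability of giving task $i$ to a worker with profile $v$. Define
$$c(y)=\inf\{\mathbb E[x(v)\cdot v]:\ x\text{ is a rule with }\mathbb E[x(v)]=y\},\qquad y\in\Delta.$$
Rules can be mixed and thinned, so $c$ is convex and nondecreasing, with $c(0)=0$. The next two lemmas are proved in Appendix A.1.

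**Lemma 2.1 (Clearing wages).** *Let $y\in\Delta$ have $|y|<1$ and nonempty support $A$. There is a menu $p(y)\in(0,\infty)^A$ such that:*

*(a) a worker facing $p(y)$ takes each $i\in A$ with probability $y_i$;*

*(b) $c(y')\ge c(y)+p(y)\cdot(y'-y)$ for all $y'\in\Delta$ supported in $A$;*

*(c) if $y'\in\Delta$, $|y'|<1$, and $y_i'>y_i$ for all $i\in A$, then $p_i(y)\le p_i(y')$ for all $i\in A$.*

In (c), the support of $y'$ may be larger than $A$.

Let $E_1,\dots,E_T$ be independent standard exponentials, and set
$$Y=\frac{(E_1,\dots,E_M)}{E_1+\dots+E_T}.$$

**Lemma 2.2 (Xu, 2026).** $T\,\mathbb E[c(Y)]\le\mathrm{OPT}_T$.

Xu's identity, applied with $T-M$ additional tasks of cost zero, gives equality. We include a short proof of the direction we need.

## 3 Balanced wage suppression strategy

Our strategy makes all open tasks equally likely to be taken. The common acceptance probability is random, and its law does not depend on $\mathcal D$.

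Let $Y_{(1)}>\dots>Y_{(M)}$ be the sorted coordinates of $Y$, and put $Y_{(M+1)}=0$. The sum $E_1+\dots+E_T$ has mean $T$ and is independent of $Y$. The formula for exponential order statistics therefore gives
$$\mathbb E[Y_{(k)}-Y_{(k+1)}]=\frac1{kT},\qquad \mathbb E[Y_{(1)}]=\frac{H_M}{T}.\tag{1}$$
Write $A_Y(s)=\{i:Y_i>s\}$. By (1), for each $k\in[M]$,
$$\rho_k(s)=Tk\cdot\mathbb P(|A_Y(s)|=k)$$
is a probability density on $(0,1/k)$.

**Definition 3.1 (Balanced wage suppression).** Fix $\epsilon\in(0,1)$. When the open set becomes $A$, with $|A|=k$, draw $S_k\sim\rho_k$ independently of the past and set $q_k=\max\{S_k,\epsilon/T\}$. Post $p(q_k\mathbf 1_A)$ until a worker accepts.

If the categories are i.i.d. with a density and quantile function $Q$, this menu can be taken to be the single wage $Q(1-(1-kq_k)^{1/k})$. In that case the strategy needs only the quantile access assumed by Stoica et al.

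**Theorem 3.2 (Main result).** *For every $\mathcal D$, every $T>M$ with $\mathrm{OPT}_T>0$, and every $\epsilon\in(0,1)$, balanced wage suppression, with ties handled as in Section 2, satisfies*
$$\mathbb E[\mathrm{COST}]\le\frac{\mathrm{OPT}_T}{1-\epsilon},\qquad \mathbb E[\mathrm{WAIT}]\le T\Big(\ln\frac{H_M}{\epsilon}+1\Big).$$

The theorem follows from Lemmas 3.3 and 3.4. The gap between $\epsilon'$ and $\epsilon$ in Lemma 3.4 absorbs the tie-breaking error $\tau M$.

### 3.1 Wait time guarantee

**Lemma 3.3 (Wait time).** $\mathbb E[\mathrm{WAIT}]\le T(\ln(H_M/\epsilon)+1)$.

*Proof.* With $k$ tasks open, each worker accepts with probability $kq_k$. Hence
$$\mathbb E[\mathrm{WAIT}]=\sum_{k=1}^M\int_0^\infty\frac{\rho_k(s)\,ds}{k\max\{s,\epsilon/T\}}=T\int_0^\infty\frac{\mathbb P(Y_{(1)}>s)}{\max\{s,\epsilon/T\}}\,ds=T\,\mathbb E[\psi(Y_{(1)})],$$
where $\psi(z)=\int_0^z ds/\max\{s,\epsilon/T\}$ is concave. By Jensen's inequality and (1), this is at most $T\psi(H_M/T)=T(1+\ln(H_M/\epsilon))$. ∎

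### 3.2 Total payments

Imagine raising the demand for all tasks at the same speed, and stopping task $i$ when it reaches $Y_i$. The cost $c$ grows from $0$ to $c(Y)$. The tasks that are still rising play the role of the open set. The stopped tasks keep competing for workers in this experiment, which can only make the others more expensive than they are in the real market.

**Lemma 3.4 (Total cost).** *There is $\epsilon'<\epsilon$, depending only on $M$, $T$, and $\epsilon$, such that*
$$\mathbb E[\mathrm{COST}]\le\Big(1+\frac{\epsilon'}{1-\epsilon}\Big)\mathrm{OPT}_T.$$

*Proof.* Whatever the value of $q_k$, the task taken is uniform in the open set. So the open set of size $k$ is a uniform $k$-subset of $[M]$, independent of $S_k$. For such a random set $A$, put
$$G_k(s)=\frac1k\,\mathbb E_A\sum_{i\in A}p_i(s\mathbf 1_A).$$
This function is positive, and it is monotone by Lemma 2.1(c). Thus
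$$\mathbb E[\mathrm{COST}]=\sum_k\mathbb E[G_k(q_k)]\le\sum_k\mathbb E[G_k(S_k)]+\sum_k\mathbb P(S_k<\epsilon/T)\,G_k(\epsilon/T).\tag{2}$$

*The first sum.* Given its size, $A_Y(s)$ is uniform. By the definition of $\rho_k$,
$$\sum_k\mathbb E[G_k(S_k)]=T\,\mathbb E\int_0^{Y_{(1)}}\sum_{i\in A_Y(s)}p_i\big(s\mathbf 1_{A_Y(s)}\big)\,ds.\tag{3}$$
Fix $Y$. Let $Y\wedge s$ have coordinates $\min\{Y_i,s\}$, and let $g(s)=c(Y\wedge s)$. On each interval $(Y_{(k+1)},Y_{(k)})$, the set $A=A_Y(s)$ is constant and $g$ is convex. For $s<s'<s''$ in this interval, parts (c) and (b) of Lemma 2.1 give
$$\sum_{i\in A}p_i(s\mathbf 1_A)\le\sum_{i\in A}p_i(Y\wedge s')\le\frac{g(s'')-g(s')}{s''-s'}.$$
Letting $s'\downarrow s$ and then $s''\downarrow s$ bounds the integrand in (3) by the right derivative of $g$. Since $g$ is nondecreasing, the integral is at most $g(Y_{(1)})-g(0)=c(Y)$. By Lemma 2.2, the first sum in (2) is at most $\mathrm{OPT}_T$.

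*The second sum.* Jensen's inequality and Lemma 2.2 give $c(\mathbf 1/T)\le\mathrm{OPT}_T/T$. For $\epsilon/T<s<1/T$, parts (c) and (b) of Lemma 2.1 yield
$$G_k(\epsilon/T)\le\frac1M\sum_{i=1}^Mp_i(s\mathbf 1)\le\frac{c(\mathbf 1/T)}{M(1/T-s)}\le\frac{\mathrm{OPT}_T}{M(1-Ts)}.$$
Hence $G_k(\epsilon/T)\le\mathrm{OPT}_T/(M(1-\epsilon))$. Finally,
$$\sum_k\mathbb P(S_k<\epsilon/T)=TM\int_0^{\epsilon/T}\mathbb P(Y_1>s)\,ds=:\epsilon'M,$$
and $\epsilon'<\epsilon$. Substituting into (2) proves the lemma. ∎

### 3.3 Optimality

**Theorem 3.5 (Lower bound).** *For all $T>M$ and $\epsilon\in(0,1/2]$, there is a market with i.i.d. categories and $\mathrm{OPT}_T>0$ in which every posted-wage strategy with $\mathbb E[\mathrm{COST}]\le\mathrm{OPT}_T/(1-\epsilon)$ has*
$$\mathbb E[\mathrm{WAIT}]\ge(T-M)\Big(\ln\frac{H_M}{\epsilon}-4\Big).$$

*Proof sketch.* Charge the principal for each arrival, and bound wage plus waiting charge separately for each size of the open set. We choose the valuations so that these bounds add up to the allowed budget plus the charge for the claimed wait. Appendix A.2 gives the full proof.

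For $T\ge M\ln(H_M/\epsilon)$, Theorems 3.2 and 3.5 differ by at most $6T$. In this range the worst-case delay factor is therefore $\ln H_M+\ln(1/\epsilon)+O(1)$. Correlation and heterogeneity affect only the $O(1)$ term.

## 4 Advance notice fails to prevent wage suppression

Balanced wage suppression recomputes every wage after each hire. Workers might try to block this by demanding that wages be announced in advance. A *schedule* is a sequence of menus in $\mathbb R^M$, possibly random, chosen before the first arrival. The $t$-th worker faces the $t$-th menu, restricted to the open tasks.

**Theorem 4.1 (Schedules).** *Let $\mathcal D$ and $T$ be as in Theorem 3.2, and let $\epsilon\in(0,1/2]$. The following hold with absolute implied constants.*

*(a) For each $\eta\in[e^{-T},1/4]$, some schedule of length $O\big(T(\log\frac1\epsilon+\log\log\frac1\eta)\big)$ pays at most $(1+\epsilon)\mathrm{OPT}_T$ in expectation and leaves each task open with probability at most $\eta$.*

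*(b) Some infinite schedule has $\mathbb E[\mathrm{COST}]\le(1+\epsilon)\mathrm{OPT}_T$ and $\mathbb E[\mathrm{WAIT}]=O(T\log(H_M/\epsilon))$.*

Appending $M$ offers at wage $1$ turns (a) into a hard deadline, at an additional expected cost of at most $\eta M$.

*Proof sketch.* Without feedback the open set is no longer uniform, and open tasks may cluster around the same workers. We first raise wages slowly until each task is open with probability $O(\epsilon)$. We then run rounds of $O(T)$ workers, with a parameter $K$ that doubles each round. The wages of a round put each task among the top $16^K$ choices of $\Omega(K)$ workers in expectation. For the task to survive, all these workers must take other open tasks. We show that this has probability $e^{-\Omega(K)}$ by comparison with a slightly slower process. The slowdowns multiply to a constant over all rounds. Appendix A.3 gives the full proof.

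**Corollary 4.2 (Collectives).** *Suppose that workers independently join a collective, with a probability that may depend on their profile. Members form a share $\alpha<1$ and take or refuse tasks in any manner. If the principal knows $\alpha$ and the valuation law $\mathcal D^\circ$ of non-members, then Theorem 4.1 holds with the benchmark of $\mathcal D^\circ$, assumed positive, and with lengths and waits multiplied by $O(1/(1-\alpha))$.*

**Remark 4.3.** A randomly recruited collective has $\mathcal D^\circ=\mathcal D$, so it only delays the guarantee, whatever the correlations. The corollary is consistent with the vertical strategy of Stoica et al., which moves a fixed lower tail in a constant fraction of the categories. Under independence, that intervention leaves only an exponentially small share of *workers* untouched.

## 5 Equal pay across workers and across tasks

A *discriminating strategy* sees the profile of each arriving worker and decides on the spot whether to give her an open task. It pays exactly her valuation. This models personalized pay with perfect information about the current worker and no foresight.

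**Theorem 5.1 (Personalized pay).** *Suppose a discriminating strategy has expected wait $W<\infty$ and expected cost $B$. For all $\epsilon\in(0,1)$ and $\delta>0$, some posted-wage strategy has*
$$\mathbb E[\mathrm{WAIT}]\le\frac{\ln(1/\epsilon)}{1-\epsilon}\,W,\qquad\mathbb E[\mathrm{COST}]\le\frac B{1-\epsilon}+\delta.$$
*At this wait, the factor $1/(1-\epsilon)$ cannot be improved, even for $M=1$.*

*Proof sketch.* At each open set, post clearing wages for the discriminating strategy's average hiring probabilities, scaled by a log-uniform factor. The same open sets are visited more slowly, and the wages integrate to the cost $c$. See Appendix A.4.

Under a linear wait constraint with an unspecified constant, a ban on personalized pay therefore cannot change the order of total wages. Equal pay across *tasks* can.

**Proposition 5.2 (A common wage).** *For integers $a\ge2$ and $J\ge1$, there is a market with $M=a+\dots+a^J$ and $T=2M$ with the following property. Every strategy that offers each worker one wage for all open tasks, and has $\mathbb E[\mathrm{WAIT}]\le TJ/4$, satisfies $\mathbb E[\mathrm{COST}]\ge(a/3)\,\mathrm{OPT}_T$.*

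*Proof.* For $j\in[J]$, class $j$ contains $a^j$ tasks. A worker has type $j$ with probability $2a^j/T$. Her valuation is $a^{-j}$ on class $j$ and $1$ elsewhere.

Among $T$ workers, the number $X_j$ of type $j$ has mean $2a^j$ and variance at most $2a^j$. The shortfall $(a^j-X_j)_+$ is at most $(2a^j-X_j)^2/(4a^j)$, so its mean is at most $1/2$. Covering shortfalls with unused workers gives $\mathrm{OPT}_T\le3J/2$.

Let $t_j$ be the expected number of workers offered a wage in $[a^{-j},a^{1-j})$. A task of class $j$ can be bought for less than $a^{1-j}$ only from such a worker of type $j$. The intervals are disjoint, so $\sum_jt_j\le TJ/4$ and
$$\mathbb E[\mathrm{COST}]\ge\sum_ja^{1-j}\Big(a^j-\frac{2a^jt_j}T\Big)\ge\frac{aJ}2.\qquad∎$$

Take $J=\lceil8\ln\ln a\rceil$ and $a$ large. Within expected wait $TJ/4$, Theorem 3.2 pays at most $2\,\mathrm{OPT}_T$, while a common wage pays $M^{\Omega(1/\log\log M)}\,\mathrm{OPT}_T$.

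## 6 Discussion

A platform that knows the population and prices tasks separately needs no information about individuals to approach the clairvoyant cost. The delay it incurs is doubly logarithmic in the number of tasks. Of the three demands we studied, only a common wage can break this guarantee. Its benefit depends on the market: with i.i.d. categories that have a density, our strategy already posts one wage.

Our results assume a known, stationary distribution and workers who arrive once. It remains open how much data the principal needs, how returning workers change the picture, and whether schedules can attain the leading constant of Theorem 3.2.

## A Appendix

### A.1 Clearing wages and the benchmark

*Proof of Lemma 2.1.* For $p\in\mathbb R^A$, let $\phi(p)=\mathbb E\max\{0,\max_{i\in A}(p_i-v_i)\}$. Ties have probability zero, so $\phi$ is differentiable and $\partial_i\phi(p)$ is the probability that $i$ is taken.

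Put $p_0=0$, $y_0=1-|y|>0$, and $m=\max_{i\in A\cup\{0\}}p_i$. Since $v$ is bounded,
$$y\cdot p-\phi(p)\le O(1)-\sum_{i\in A\cup\{0\}}y_i(m-p_i),$$
which tends to $-\infty$ as $\|p\|\to\infty$. Let $p(y)$ maximize the left side. The first-order condition is (a). The wages are positive because every task is taken with positive probability.

For (b), write $p=p(y)$. Any rule $x$ with mean $y'$ has $\mathbb E[x\cdot v]\ge y'\cdot p-\phi(p)$. Equality holds for the worker's own choice, whose mean is $y$. Subtracting gives (b).

For (c), let $J=\{i\in A:p_i(y)>p_i(y')\}$. On passing from $p(y')$ to $p(y)$, wages in $J$ rise, and all other tasks become weakly less attractive or disappear. A worker who chose a task in $J$ still does. So $\sum_{i\in J}y_i\ge\sum_{i\in J}y'_i$, which forces $J=\emptyset$. ∎

*Proof of Lemma 2.2.* Add $T-M$ tasks of cost zero. Let $d$ be a vector of $T$ positive integers, with $n=|d|$. For a set $V$ of $n$ workers, let $C(V,d)$ be the least cost of assigning exactly $d_i$ of them to each task $i$. Let $f(d)=\mathbb E[C(V,d)]/n$, so that $f(\mathbf 1)=\mathrm{OPT}_T/T$.

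We claim that for any set $V$ of $n+1$ workers,
$$\sum_{w\in V}C(V\setminus\{w\},d)\ge\sum_id_i\,C(V,d+e_i).$$
Split task $i$ into $d_i$ slots and superimpose the $n+1$ optimal matchings on the left. Each worker has degree $n$, and each of the $n$ slots has degree $n+1$. Move one edge from each slot to a single new slot. The resulting bipartite multigraph is $n$-regular, so by König's theorem it splits into $n$ perfect matchings. Each contains exactly one moved edge. Moving these edges back yields, for each $i$, exactly $d_i$ assignments with demand $d+e_i$. This proves the claim.

Taking expectations gives $f(d)\ge\sum_i(d_i/n)f(d+e_i)$. Thus $f$ is a supermartingale along the Pólya urn started at $\mathbf 1$.

Also $f(d)\ge c(d_1/n,\dots,d_M/n)$. To see this, use the rule that inserts the worker at a random position among $n-1$ simulated workers and follows an optimal assignment. The first $M$ urn proportions converge almost surely to a vector distributed as $Y$. This vector lies in the interior of $\Delta$, where the convex function $c$ is continuous. Fatou's lemma gives $f(\mathbf 1)\ge\mathbb E[c(Y)]$. ∎

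### A.2 The lower bound

*Proof of Theorem 3.5.* Let $n=T-M$ and $b=-\ln(1-\epsilon)$. Define $Q(s)=0$ for $s\le b$, and
$$Q(s)=\int_b^s\frac{dz}{\lceil Me^{b-z}\rceil\,z^2}\qquad\text{for }s>b.$$
Let $v_i=Q(nU_i)$, with independent $U_i$ uniform on $(0,1)$. These valuations are at most $1/b$, and rescaling them to $[0,1]$ does not affect the claim. Since $n>b$, we have $\mathrm{OPT}_T>0$.

*The benchmark.* Give each task in turn to its cheapest unused worker. At least $n$ workers are available, and their valuations for this task are independent of the earlier choices. Since $(1-s/n)_+^n\le e^{-s}$,
$$\mathrm{OPT}_T\le M\int_b^\infty e^{-s}Q(s)\,ds.\tag{4}$$

*Any strategy.* Assume $\mathbb E[\mathrm{WAIT}]<\infty$, and put $r_k=\inf_{s>0}\{Q(s)+1/(ks)\}$. Suppose $k$ tasks are open and task $i$ has wage $p_i$. It is taken with probability at most $\pi=\mathbb P(v_i\le p_i)$. If $\pi>0$, continuity gives $Q(n\pi)\le p_i$, so $(r_k-p_i)_+\,\pi\le1/(kn)$. Summing over open tasks and over arrivals gives
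$$\sum_kr_k-\mathbb E[\mathrm{COST}]\le\mathbb E[\mathrm{WAIT}]/n.\tag{5}$$

*Evaluating the sum.* For $x\in(0,M)$, let $s(x)=b+\ln(M/x)$ and $k=\lceil x\rceil$. The derivative of $Q(s)+1/(ks)$ is nonpositive before $s(x)$ and nonnegative after it. Hence $r_k=Q(s(x))+1/(k\,s(x))$. Integrating over $x$,
$$\sum_kr_k=e^bM\int_b^\infty e^{-s}Q(s)\,ds+I,\qquad I=\int_0^M\frac{dx}{\lceil x\rceil\,s(x)}.$$
By (4), the first term is at least $\mathrm{OPT}_T/(1-\epsilon)$. So (5) and the cost assumption give $\mathbb E[\mathrm{WAIT}]\ge nI$.

Substitute $x=Me^{-t}$ and let $L=\max\{1,\ln M\}$. Use $x/\lceil x\rceil\ge e^{-t}\ge1-t$ for $t\le1$, and $x/\lceil x\rceil\ge1-e^t/M$ for $1<t\le L$. Then
$$I\ge\int_0^L\frac{dt}{b+t}-2\ge\ln\frac Lb-2.$$
Since $b\le2\epsilon$ and $H_M\le2L$, we obtain $I\ge\ln(H_M/\epsilon)-4$. ∎

### A.3 Schedules

Write $\mathrm{OPT}=\mathrm{OPT}_T$. Given a menu on all $M$ tasks, a worker's *$N$-shortlist* lists her tasks of positive margin in decreasing order of margin, cut off after $N$ entries.

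**Lemma A.1 (Menus).** *There are nonnegative menus $p^s$, for $s\in(0,1)$, and $\bar p^K$, for integers $1\le K\le T/4$, with the following properties.*

*(a) Under $p^s$, each task is on the $1$-shortlist with probability at least $s/T$. The menu $p^s$ is coordinatewise nondecreasing in $s$, and $|p^{1/2}|\le2\,\mathrm{OPT}$. Some function $h:(0,1)\to[0,\mathrm{OPT}]$ satisfies $(s'-s)|p^s|\le h(s')-h(s)$ for all $s<s'$.*

*(b) Under $\bar p^K$, each task is on the $16^K$-shortlist with probability at least $K/T$, and $|\bar p^K|\le16^K\,\mathrm{OPT}$.*

*Proof.* Let
$$\phi_N(p)=T\,\mathbb E\max\{z\cdot(p-v):z\in[0,1]^M,\ |z|\le N\}.$$
Then $\phi_N(0)=0$, and $\partial_i\phi_N(p)$ is $T$ times the probability that $i$ is on the $N$-shortlist.

Let $x_i(v)$ be the probability that a worker with profile $v$, inserted at random among $T-1$ others, receives task $i$ in the optimal assignment. Then $|x|\le1$, $T\,\mathbb E[x_i]=1$, and $T\,\mathbb E[x\cdot v]=\mathrm{OPT}$.

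(a) Taking $z=x$ gives $s|p|-\phi_1(p)\le\mathrm{OPT}-(1-s)|p|$ for $p\ge0$. So the left side has a maximizer $p^s$ over $p\ge0$, with value $h(s)\in[0,\mathrm{OPT}]$ and $(1-s)|p^s|\le\mathrm{OPT}$. Optimality gives $\partial_i\phi_1(p^s)\ge s$. Evaluating the objective for $s'$ at $p^s$ gives the inequality for $h$.

For monotonicity, let $s<s'$, $p=p^s$, and $p'=p^{s'}$. A worker's surplus under $p\vee p'$ is the larger of her surpluses under $p$ and $p'$. Her surplus under $p\wedge p'$ is at most the smaller. Hence
$$\phi_1(p\vee p')+\phi_1(p\wedge p')\le\phi_1(p)+\phi_1(p').$$
Add the optimality inequalities of $p$ against $p\wedge p'$ and of $p'$ against $p\vee p'$. The result is $(s-s')\,|(p-p')_+|\ge0$, so $p\le p'$.

(b) Let $N=16^K$ and $z_i=\min\{1,Nx_i\}$, so that $|z|\le N$. Fix $i$, and let $S=\{v:x_i(v)\ge1/N\}$ have probability $\pi$. If none of the $T$ workers lies in $S$, then task $i$ goes to a worker outside $S$. Hence $T\,\mathbb E[x_i\mathbf 1_{v\notin S}]\ge(1-\pi)^T$, and
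$$T\,\mathbb E[z_i]\ge T\pi+N(1-\pi)^T\ge2K.$$
For the last step, suppose $T\pi<2K$. Then $\pi<1/2$, so $1-\pi\ge4^{-\pi}$ and $N(1-\pi)^T\ge4^{2K-T\pi}\ge2K-T\pi$.

It follows that $K|p|-\phi_N(p)\le N\,\mathrm{OPT}-K|p|$ for $p\ge0$. A maximizer $\bar p^K$ of the left side has $K|\bar p^K|\le N\,\mathrm{OPT}$ and $\partial_i\phi_N(\bar p^K)\ge K$. ∎

**List processes.** A *list process* starts from $A_0=[M]$. At step $t$, an independent random list of tasks arrives and is independently *active* with probability $\lambda_t$. An active list deletes its first entry that is still present, if there is one. Two facts follow by considering which entry is deleted from the larger set.

1. If $A\subseteq A'$, the inclusion persists when $A$ receives a list and $A'$ receives a prefix of it, possibly empty.
2. If $A'=A\cup\{j\}$ and both sets receive the same list, they still differ by at most one task. They become equal if the list is $(j)$.

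**Lemma A.2 (From means to exponential moments).** *Consider a list process with $n$ steps. Fix $U\subseteq[M]$, and let $Z=|A_n\cap U|$ and $u_t(A)=\mathbb E_\lambda[Z\mid A_t=A]$. Suppose that $0\le u_t(A)-u_t(A\setminus\{j\})\le d_t$ for all $t,A,j$. If $(1+d_t)\lambda_t\le\lambda_t'\le1$ for all $t$, then*
$$\mathbb E_{\lambda'}[e^Z]\le\exp(\mathbb E_\lambda[Z]).$$

*Proof.* Given $A_{t-1}=A$, let $D\in[0,d_t]$ be the decrease in $u_t$ that list $t$ would cause if active. Then $u_{t-1}(A)=u_t(A)-\lambda_t\mathbb E[D]$. Since $1-e^{-D}\ge D/(1+d_t)$,
$$\mathbb E_{\lambda'}[e^{u_t(A_t)}\mid A_{t-1}=A]=e^{u_t(A)}\big(1-\lambda_t'\,\mathbb E[1-e^{-D}]\big)\le e^{u_t(A)}\big(1-\lambda_t\mathbb E[D]\big)\le e^{u_{t-1}(A)}.$$
Iterating over $t$ proves the claim. ∎

**The rounds.** Let $\eta_r=64^{-2^r}$, and let $R\ge0$ be the least integer with $\eta_R\le\eta$.

- Round $0$ posts $p^{1/2}$ to $80T$ workers.
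- Round $r\in[R]$ has $K=2^{r-1}$. It posts $\bar p^K$ to $300T$ workers and then $p^{1/2}$ to $16T$ workers.

Every $K$ used satisfies $64^{-K}>\eta\ge e^{-T}$, so $K\le T/4$, as Lemma A.1 requires.

Give each worker her $1$-shortlist if she faces $p^{1/2}$, and her $16^K$-shortlist if she faces $\bar p^K$. Put $a_0=1/8$ and $a_{k+1}=(1+2^{-k})a_k$, so that $a_k\le e^2/8<1$. Let $\mathcal P_r$ be the list process on rounds $0,\dots,r$ in which round $m$ has activity $a_{r-m}$. A real worker always acts on her full list. By fact 1, the real open set after round $r$ is contained in the final set of $\mathcal P_r$, whichever tasks were open before round $0$.

**Lemma A.3 (Doubly exponential decay).** *For $0\le r\le R$, each task survives $\mathcal P_r$ with probability at most $\eta_r$.*

*Proof.* For $r=0$, the probability is at most $(1-\frac1{16T})^{80T}\le e^{-5}<1/64$. Now let $r\ge1$ and $K=2^{r-1}$, and assume the claim for $r-1$.

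Couple two copies of $\mathcal P_{r-1}$ that differ by one task. By fact 2, each step with menu $p^{1/2}$ merges them with probability at least $1/(16T)$. So each complete round merges them with probability at least $1-e^{-1}>1/2$. Lemma A.2 therefore applies with $d_t=2^{-(r-1-m)}$ for the steps of round $m$. The activities it requires are exactly those of $\mathcal P_r$. Hence the set $A$ with which $\mathcal P_r$ enters round $r$ satisfies
$$\mathbb E\big[e^{|A\cap U|}\big]\le\exp\big(64^{-K}|U|\big)\qquad\text{for every fixed }U.\tag{6}$$

Fix a task $i$. Let $X$ count the active lists containing $i$ among the first $300T$ steps of round $r$. It is binomial with mean at least $37K$, so
$$\mathbb P(X<12K)\le e^{12K}\,\mathbb E[e^{-X}]\le e^{12K-37(1-1/e)K}\le e^{-10K}.$$
If $X\ge12K$, let $U$ be the union of the first $12K$ of these lists. Then $|U|\le12K\cdot16^K$, and the lists of round $r$ are independent of $A$. If $i$ survives, each of these lists has deleted a different task of $A\cap U$. By (6) and Markov's inequality, this has probability at most
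$$\exp(-12K+12K\cdot4^{-K})\le e^{-9K}.$$
Finally, $e^{-9K}+e^{-10K}\le(e^{-9}+e^{-10})^K\le64^{-2K}=\eta_r$. ∎

*Proof of Theorem 4.1.* The schedule consists of a ramp followed by rounds $0,\dots,R$.

*The ramp.* Let $\gamma=\epsilon/6$, $s_0=\gamma$, and $s_{t+1}=s_t+s_t(1-s_t)/T$. Post $p^{s_0},p^{s_1},\dots$ to successive workers for as long as $s_t<1-\gamma$. Each step multiplies $s_t/(1-s_t)$ by at least $1+1/T$, so the ramp has $O(T\log(1/\epsilon))$ steps.

A task is open after $t$ steps only if no worker so far had it as her $1$-shortlist. This event has probability at most
$$\prod_{u<t}\Big(1-\frac{s_u}T\Big)=\frac{1-s_t}{1-\gamma}.$$
At the end of the ramp, this is at most $\gamma'=\gamma/(1-\gamma)$.

To bound the payments on the ramp, extend it indefinitely. The step at which a given task is taken is then stochastically dominated by the law with masses $(s_{t+1}-s_t)/(1-\gamma)$. Wages are nondecreasing, so Lemma A.1(a) bounds the expected payments by
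$$\sum_{t\ge0}\frac{(s_{t+1}-s_t)\,|p^{s_t}|}{1-\gamma}\le\sum_{t\ge0}\frac{h(s_{t+1})-h(s_t)}{1-\gamma}\le\frac{\mathrm{OPT}}{1-\gamma}.$$

*Part (a).* The list processes are independent of the ramp. So each task is open after round $r$ with probability at most $\gamma'\eta_r$, which is at most $\eta$ for $r=R$. By Lemma A.1, the expected payments in the rounds are at most
$$\gamma'\,\mathrm{OPT}\Big(2+\sum_{K\ge1}64^{-K}(16^K+2)\Big)\le3\gamma'\,\mathrm{OPT}.$$
The rounds use $O(T(R+1))=O(T\log\log(1/\eta))$ workers.

*Part (b).* Take $\eta=1/(4M)$, which is at least $e^{-T}$, and repeat rounds $0,\dots,R$ forever. Each pass has its own independent list processes, so each completed pass multiplies the above probability bounds by $\eta$. The payments after the ramp are therefore at most $3\gamma'\,\mathrm{OPT}/(1-\eta)\le4\gamma'\,\mathrm{OPT}$. Some task is open after $j\ge1$ passes with probability at most $M\eta^j\le4^{-j}$. Hence the expected number of passes is $O(1)$, which gives the wait bound.

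In both parts, the total expected payment is at most $\frac{1+4\gamma}{1-\gamma}\mathrm{OPT}$. This factor is strictly below $1+\epsilon$, which absorbs the tie-breaking error. The tie-breaking noise can also be drawn in advance. ∎

*Proof of Corollary 4.2.* Compute the menus from $\mathcal D^\circ$ and $T$. Use $T'=\lceil T/(1-\alpha)\rceil$ in place of $T$ in the round lengths and in the ramp recursion. In the analysis, give members empty lists. The shortlist probabilities are then at least $s/T'$ and $K/T'$. A task taken by a member only shrinks the real open set, so all inclusions persist. The payment bounds used only the posted wages and upper bounds on the probability that a task is open, so they are unchanged. ∎

### A.4 Personalized pay

*Proof of Theorem 5.1.* Tie-breaking raises $B$ by at most $\tau M$, which accounts for $\delta$.

For nonempty $A$, let $w_A$ be the expected number of workers who arrive while the discriminating strategy has open set $A$. Then $W=\sum_Aw_A$. If $w_A>0$, define
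$$x_i^A(v)=\frac1{w_A}\sum_t\mathbb P\big(\text{worker }t\text{ finds open set }A\text{ and receives }i\ \big|\ v^t=v\big).$$
This is a rule, because a worker's profile is independent of the set she finds. Let $y^A=\mathbb E[x^A]$, so that $B\ge\sum_Aw_A\,c(y^A)$. The strategy moves from $A$ to $A\setminus\{i\}$ with total probability $w_Ay_i^A$. Since it finishes almost surely, it visits $A$ with probability $w_A|y^A|$.

Let $\ell=\ln(1/\epsilon)$. At open set $A$, draw for each worker a fresh $s\in(\epsilon,1)$ with density $1/(s\ell)$. Post $p(sy^A)$, and withhold the tasks outside its support. The worker takes $i$ with probability $y_i^A(1-\epsilon)/\ell$.

By induction on decreasing $|A|$, this strategy also visits $A$ with probability $w_A|y^A|$, and it never visits a set with $w_A=0$. So it sees $w_A\ell/(1-\epsilon)$ workers at $A$ in expectation, which gives the wait bound. By Lemma 2.1(b), $y^A\cdot p(sy^A)$ is a subgradient of $s\mapsto c(sy^A)$. The expected payment per worker at $A$ is therefore
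$$\frac1\ell\int_\epsilon^1y^A\cdot p(sy^A)\,ds\le\frac{c(y^A)}\ell.$$
Summing over $A$ bounds the expected cost by $B/(1-\epsilon)$.

For tightness, take $M=1$ and $v=(1-\epsilon/U)_+$ with $U$ uniform on $(0,1)$. Hiring the first worker gives $W=1$ and $B=1-\epsilon-\epsilon\ell>0$. A wage $p<1$ is accepted with probability at most $\epsilon/(1-p)$, so $1-\mathbb E[\mathrm{COST}]\le\epsilon\,\mathbb E[\mathrm{WAIT}]$. An expected wait of at most $\ell/(1-\epsilon)$ thus forces $\mathbb E[\mathrm{COST}]\ge B/(1-\epsilon)$. ∎
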